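\documentclass{amsart}
\usepackage{amssymb,enumerate,url}

\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\L{\mathcal{L}}
\def\mb{\overline{m}}
\def\tr{\operatorname{tr}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[Critical loss exponent of an offloading scheme]{The critical loss exponent of an offloading scheme for data centers on regular trees and high-dimensional lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identical data centers with $N$ exponential servers and Poisson arrivals are placed on a $d$-regular graph. A request finding its data center saturated tries one random neighbor, and is rejected if this neighbor is saturated too. At critical load, an isolated data center rejects a fraction of order $N^{-1/2}$ of its requests. On the infinite $d$-regular tree, $d\geq3$, and on the lattices of dimension at least five, we prove that this fraction is, up to constant factors,
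\[
N^{-(2-\alpha)/(3-\alpha)},\qquad \alpha=\frac4\pi\arctan\frac1d .
\]
The exponent is transcendental, and differs from the value $2/3$ predicted by the Erlang fixed point. On these graphs we also find the order of the loss probability for all loads within $\sqrt N$ of the capacity. For $d\geq 3$, no finite $d$-regular network does better at critical load, and sufficiently large random regular graphs attain this order. Infinite rings are shown to do worse by a power of $N$, but their exact exponent is not determined.
\end{abstract}

\maketitle

\section{Introduction}

Fog computing replaces one large data center by many smaller ones located close to the users. The price is a loss of economies of scale, which is measured by the square-root law: a facility with $N$ servers, whose load is within $\sqrt N$ of its capacity, rejects a fraction of order $N^{-1/2}$ of its requests~\cite{Jagerman}. The simplest remedy is to let a saturated data center pass a request on to one of its neighbors.

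This scheme was analyzed by Fricker, Guillemin, Robert and Thompson~\cite{FGRT}, in order to estimate the gain brought by cooperation. For two data centers, they use the averaging method of Hunt and Kurtz~\cite{HK} to reduce the problem to the random walk in the quarter plane of Fayolle and Iasnogorodski~\cite{FI}, and they derive explicit loss probabilities. Their result extends to a ring as long as congested data centers come at most in pairs. They point out that the method stops at three congested neighbors, since it would then require the invariant distribution of a random walk in dimension three or more.

This leaves open the situation for which cooperation matters most, that of a large network in which every data center works at capacity. It is the subject of this paper.

\subsection*{Collaboration of Many Data Centers}
The data centers are the nodes of a $d$-regular graph. Each has $N$ servers with unit service rate and receives requests at rate $\lambda$. A blocked request is always forwarded, once, to a uniformly chosen neighbor. Define
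\begin{equation}\label{alpha}
\alpha=\frac4\pi\arctan\frac1d,\qquad \gamma_d=\frac{2-\alpha}{3-\alpha}.
\end{equation}
Our main result, Theorem~\ref{T1}, concerns the $d$-regular tree, $d\geq3$, and the lattices $\Z^D$, $D\geq5$. For $\lambda=N$ it states that the loss probability is of order $N^{-\gamma_d}$, with $1/2<\gamma_d<2/3$. A single attempt at one of $d$ fixed neighbors thus changes the exponent of the square-root law. Each data center performs as if it belonged to a fully shared pool of about $N^{2\gamma_d-1}$ data centers. The theorem also gives the order of the loss probability whenever $|\lambda-N|\leq\sqrt N$.

Two further results show the role of the topology at $\lambda=N$. By Theorem~\ref{T2}, for $d\geq3$, $N^{-\gamma_d}$ is the best order over all finite $d$-regular networks. It is attained by random regular graphs whose size is large enough in terms of $N$. By Theorem~\ref{T3}, infinite rings have a loss probability larger than $N^{-\gamma_d}$ by a power of $N$.

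The usual tool for such networks is the Erlang fixed point, which treats the nodes as independent, see Kelly~\cite{Kelly}. Hunt and Kelly~\cite{HuntKelly} studied its accuracy for critically loaded networks of fixed size with fixed routing. It is known to be unreliable under mutual overflow, see Wong et al.~\cite{Wong}. When the second attempt is made anywhere in a large network, Cuesta et al.~\cite{Cuesta} prove that it is exact in the limit. For our model it predicts $N^{-2/3}$ on every graph, so that it is wrong by a power of $N$. To our knowledge, the order of the critical loss probability was not known for any infinite network of bounded degree using this scheme.

The number $\alpha$ is the parameter of Varadhan and Williams~\cite{VW} for the reflected Brownian motion associated with two neighbors. See~\cite{KM,AB} for the two-dimensional model in heavy traffic. If a data center has typically $\mb$ idle servers, this model suggests that two neighbors are both saturated with probability $\mb^{-(2-\alpha)}$. Conservation of requests gives the value $\mb/N$ for the loss probability at $\lambda=N$, and equating the two yields $\gamma_d$. The difficulty is that each pair is fed by the overflow of infinitely many other critical nodes. We do not compute the invariant distribution. We prove instead that losses involving three or more nearly saturated nodes do not change the order of magnitude. This rests on a concentration inequality for saturation times, and on a multiscale analysis of the cluster of nearly saturated nodes.

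Three classical ideas are used. The test functions of Section~\ref{SecTwo} are perturbations, in the manner of~\cite{AIM}, of the harmonic function of~\cite{VW}. Section~\ref{SecSat} uses Harris' correlation inequality~\cite{Harris} to pass from long to short time intervals, in the spirit of Newman~\cite{Newman}. Lemma~\ref{Bessel} is a discrete version of the comparison with a Bessel process used for collisions of Brownian particles in~\cite{IK,BS}.

The model and the theorems are presented in Section~\ref{SecModel}. Section~\ref{SecTwo} deals with two neighbors, Section~\ref{SecSat} with saturation times and Section~\ref{SecThree} with three neighbors. The theorems are proved in Section~\ref{SecLoss}. Section~\ref{SecNum} gives values of the exponents, and Section~\ref{SecConc} concludes.

\section{Model description}\label{SecModel}

\subsection{Model}
Let $\G$ be a simple connected $d$-regular graph, $d\geq2$, with set of nodes $V$. It is either finite, or infinite and vertex-transitive. We write $P(x,y)=\ind{x\sim y}/d$, and $B_R$ for the ball of radius $R$ around a fixed node $o$. The spare capacity of a data center is $b=N-\lambda$. Throughout,
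\[
N\geq4\quad\text{and}\quad |b|\leq\sqrt N .
\]
The positive constants $c$ and $C$ may change from line to line. They may depend on $\G$, but never on $N$ or $b$, and $f\asymp g$ means $cg\leq f\leq Cg$. In Sections~\ref{SecModel} and~\ref{SecTwo} they depend on $\G$ only through $d$, except in Theorem~\ref{T3}. The notation $\|\cdot\|$ is for the $\ell^2$ norm and the associated operator norm.

Let $m_x\in\{0,\ldots,N\}$ be the number of idle servers at $x$, and $z_x=\ind{m_x=0}$. The unit of time is chosen so that requests arrive at rate $1$. The network is driven by the following independent Poisson processes.
\begin{itemize}
\item For each ordered pair $x\sim y$, a process with rate $1/d$. At its points, $m_x$ decreases by one if $m_x>0$. Otherwise $m_y$ decreases by one if $m_y>0$.
\item For each $x$ and $1\leq j\leq N$, a process with rate $1/\lambda$. At its points, $m_x$ increases by one if $m_x<j$.
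\end{itemize}
Thus $m_x$ increases at rate $(N-m_x)/\lambda$ and decreases at rate $(1-z_x)(1+(Pz)_x)$. The sum $\omega_x$ of these rates lies in $[1/2,4]$. Their difference is
\begin{equation}\label{drift}
\delta_x=\frac{b-m_x}{\lambda}+z_x-(Pz)_x+z_x(Pz)_x .
\end{equation}
The process $M_x(t)=m_x(t)-m_x(0)-\int_0^t\delta_x\diff s$ is a martingale. The generator is denoted by $\L$, and the history up to time $t$ by $\F_t$. The saturation time of $x$ during $[s,t]$ is $Z_x[s,t]=\int_s^tz_x\diff u$.

\subsection{Finite subsystems and equilibrium}
\begin{definition}
For a finite set $S\subset V$, the \emph{$S$-system} is the process on $\{0,\ldots,N\}^S$ driven by the same Poisson processes, when the nodes outside $S$ are regarded as never saturated.
\end{definition}
Relation~\eqref{drift} holds for the $S$-system with $z=0$ outside $S$. Each Poisson point acts on the state by a nondecreasing map, and additional forwarded requests can only lower the state. This gives the first two of the following properties.
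\begin{enumerate}[(M1)]
\item If the network, or an $S'$-system with $S'\supset S$, is below the $S$-system on $S$ at some time, it remains so. The $S$-system started from $0$ is stochastically nondecreasing in time.
\item If no neighbor of $S$ outside $S$ is saturated during $[s,t]$, then during $[s,t]$ the network is above the $S$-system started from $0$ at time $s$.
\item For an $S$-system with a deterministic initial state, two nonincreasing functionals of the path are nonnegatively correlated.
\end{enumerate}
Property (M3) is Harris' theorem~\cite{Harris}, which applies to every monotone Markov chain on a finite ordered set whose jumps are between comparable states. See~\cite[Section~II.2]{Liggett} for the version with several instants. Time integrals are handled by Riemann sums.

At equilibrium, let $\mb$, $q$ and $\beta$ be the averages over $x$ of $\E m_x$, $\E z_x$ and $\E(z_x(Pz)_x)$. On a transitive graph these quantities do not depend on $x$. The \emph{loss probability} is $\beta$. Finite graphs $\G_J$ are said to \emph{converge locally} to $\G$ if, for each $R$, the proportion of their nodes whose ball of radius $R$ is isomorphic to $B_R$ tends to $1$.

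\begin{proposition}\label{Pequ}
The network has a unique invariant distribution. Under it, nonincreasing functions of finitely many coordinates are nonnegatively correlated, and
\begin{equation}\label{cons}
\mb=b+\lambda\beta .
\end{equation}
If finite $d$-regular graphs $\G_J$ converge locally to an infinite transitive graph $\G$, then $\beta(\G_J)\to\beta(\G)$ for fixed $N$ and $\lambda$.
\end{proposition}

\begin{proof}
Relation~\eqref{cons} is the average of the identities $\E\delta_x=0$. It holds when $\G$ is finite, or when the invariant distribution is preserved by the automorphisms.

Construct the stationary $S$-system by starting it from $N$ at a time tending to $-\infty$. By (M1), these processes decrease as $S\uparrow V$. Their limit is a stationary version of the network, whose law is the largest invariant distribution. It inherits the correlation inequality from (M3). The network started from $0$ converges to the smallest invariant distribution. Both laws are preserved by the automorphisms. Since $\mb$ increases and $\beta$ decreases with the law, \eqref{cons} shows that they have the same mean. They are therefore equal.

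Comparing $\G_J$ with the $B_R$-system and letting $R\to\infty$, one gets $\limsup\mb(\G_J)\leq\mb(\G)$ and $\liminf\beta(\G_J)\geq\beta(\G)$. Relation~\eqref{cons} then gives the convergence.
\end{proof}

\subsection{Heavy Traffic Regime}
Recall the definition~\eqref{alpha} of $\alpha$ and $\gamma_d$, and write $b^\pm=\max(\pm b,0)$.

\begin{theorem}\label{T1}
Let $\G$ be the $d$-regular tree with $d\geq3$, or the lattice $\Z^D$ with $D\geq5$ and $d=2D$. Uniformly in $N\geq4$ and $|b|\leq\sqrt N$,
\[
\beta\asymp(1+\mb)^{-(2-\alpha)}\asymp\left(b^++N^{1/(3-\alpha)}\right)^{-(2-\alpha)}+\frac{b^-}{N}.
\]
In particular, $\beta\asymp N^{-\gamma_d}$ when $\lambda=N$.
\end{theorem}

\begin{theorem}\label{T2}
Let $d\geq3$ and $\lambda=N$. Every finite $d$-regular graph satisfies $\beta\geq cN^{-\gamma_d}$. If finite $d$-regular graphs $\G_J$ converge locally to the tree, then
\[
\lim_{J\to\infty}\beta(\G_J)\leq CN^{-\gamma_d}.
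\]
\end{theorem}

The second statement applies to graphs whose girth tends to infinity and, in probability, to uniform random $d$-regular graphs. The size has to grow with $N$. Indeed, $J$ data centers cannot do better than one pool of $JN$ servers, whose loss probability is of order $(JN)^{-1/2}$.

\begin{theorem}\label{T3}
Let $\G$ be a Cayley graph of $\Z$ with finite degree $d$. If $\lambda=N$, then $\beta\geq cN^{-(3-\alpha)/(5-\alpha)}$, and $(3-\alpha)/(5-\alpha)<\gamma_d$.
\end{theorem}

The case $d=2$ is the limit of the rings of~\cite{FGRT}, with all forwarding probabilities equal to $1/2$.

\subsection{Elementary estimates}
Two coordinates never jump together, and $\omega_x\leq4$. Hence, for $\varphi$ with finite support and $\|\varphi\|_\infty\leq1$,
\begin{equation}\label{expmart}
\exp\left(\varphi\cdot M(t)-4t\|\varphi\|^2\right)\quad\text{is a supermartingale.}
\end{equation}

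\begin{lemma}\label{Lelem}
\begin{enumerate}[(i)]
\item The oscillation of $M_x$ over an interval of length $u\geq1$ exceeds $a\sqrt u$ with probability at most $Ce^{-ca}$.
\item For an $S$-system started from $0$ and $1\leq t\leq N$, one has $\E m_x(t)^2\leq Ct$.
\item At equilibrium, $\E m_x\leq C\sqrt N$, $\E z_x\geq c/\sqrt N$, and $\P(m_x\leq r)\leq Cr\,\E z_x$ for $r\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from~\eqref{expmart} and the maximal inequality. After the last visit of $m_x$ to $0$, its drift is at most $b^+/\lambda\leq2/\sqrt N$. Thus $m_x(t)$ is at most $2\sqrt t$ plus the oscillation of $M_x$ on $[0,t]$, which gives (ii).

The first two bounds of (iii) are classical for the $\{x\}$-system, which is an Erlang system, and (M1) transfers them to the network. Balancing the flows between $j$ and $j+1$ gives $\P(m_x=j+1)\leq(1+2/\sqrt N)\P(m_x=j)$. This proves the last bound for $r\leq1/\E z_x\leq C\sqrt N$, and it is trivial for larger $r$.
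\end{proof}

\section{Two neighboring data centers}\label{SecTwo}

\subsection{A random walk in the positive quadrant}
Let $Q$ be the generator of the following random walk on $\N^2$. Each coordinate increases at rate $1$. When positive, it decreases at rate $1$ if the other one is positive, and at rate $1+1/d$ otherwise. This is the walk of~\cite[Definition~1]{FGRT} with symmetric critical parameters.

Fix an edge $\{x,y\}$ and put $\sigma=m_x+m_y$. For a function $f$ of $(m_x,m_y)$,
\begin{equation}\label{gen2}
\L f=Qf+\sum_{v\in\{x,y\}}\Bigg(\frac{b-m_v}{\lambda}\nabla^+_vf-\frac{1-z_v}{d}\sum_{w\sim v,\ w\notin\{x,y\}}z_w\nabla^-_vf\Bigg),
\end{equation}
where $\nabla_v^+$ and $\nabla_v^-$ are the forward and backward differences in $m_v$.

At equilibrium, the pair leaves each state at rate at most $8$. Each possible downward step has rate at least $1$, and each upward step from a level below $N/2$ has rate at least $1/3$. By balancing the flows, for fixed $(i,j)$,
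\begin{equation}\label{local}
\P\big((m_x,m_y)=(i,j)\big)\leq C\,\E(z_xz_y),
\end{equation}
and the reverse inequality holds, with another constant, when $N$ is large enough.

\begin{lemma}\label{Lpsi}
There are functions $\psi_+$, $\psi_-$ and a finite set $F_0\subset\N^2$ such that, outside $F_0$,
\[
\psi_\pm\asymp\sigma^\alpha,\qquad \nabla^+_v\psi_\pm\asymp\sigma^{\alpha-1},\qquad Q\psi_+\geq0\geq Q\psi_- .
\]
\end{lemma}

\begin{proof}
Use polar coordinates $(r,\vartheta)$, the angle $\vartheta\in[-\pi/4,\pi/4]$ being measured from the diagonal. The function $\psi_0=r^\alpha\cos(\alpha\vartheta)$ is harmonic. Its gradient has length $\alpha r^{\alpha-1}$ and makes the angle $(1-\alpha)\vartheta$ with the diagonal. Both partial derivatives are therefore of order $r^{\alpha-1}$. On the first axis, $\partial_2\psi_0=\tan(\alpha\pi/4)\partial_1\psi_0=\partial_1\psi_0/d$.

In the interior, $Qf$ equals the Laplacian of $f$ up to fourth derivatives. On the first axis, it equals $\partial_2f-\partial_1f/d$ up to second derivatives, and symmetrically on the second axis. Hence $Q\psi_0$ is $O(r^{\alpha-4})$ in the interior and $O(r^{\alpha-2})$ on the axes. For large $r$, the quantity $Q(r^{-1/4})$ is at least $cr^{-9/4}$ in the interior and $cr^{-5/4}$ on the axes. Since $\alpha<3/4$, one can take $\psi_\pm=\psi_0\pm r^{-1/4}$.
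\end{proof}

We set $\psi_\pm=0$ on $F_0$, and denote by $F_1$ the union of $F_0$ and its neighbors. We write $\P(F_1)$ for $\P((m_x,m_y)\in F_1)$.

\subsection{Bounds on the probability of joint saturation}
\begin{proposition}\label{Plow}
At equilibrium, $\E(z_xz_y)\geq c\,(1+\E\sigma)^{-(2-\alpha)}$.
\end{proposition}

\begin{proof}
Put $H=1+\E\sigma$, so that $\P(\sigma\leq2H)\geq1/2$ and $b^+/\lambda\leq C/H$. Let $\Lambda$ be a large constant. If $H\leq\Lambda$, the result follows from~\eqref{local}. Otherwise, take
\[
f=\Phi(\psi_-),\qquad \Phi(s)=\int_0^s\exp\left(-\Lambda v^{1/\alpha}/H\right)\diff v .
\]
Outside $F_1$, the function $\psi_-^{1/\alpha}$ has bounded increments. Along one step, $\Phi'$ thus varies by a factor bounded independently of $\Lambda$, and $-\Phi''\asymp(\Lambda/H)\sigma^{1-\alpha}\Phi'$. Taylor's formula and Lemma~\ref{Lpsi} give
\[
Qf\leq-c\frac\Lambda H\sigma^{\alpha-1}\Phi'(\psi_-).
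\]
Since $f$ has nonnegative increments there, the other terms of~\eqref{gen2} are at most $(C/H)\sigma^{\alpha-1}\Phi'(\psi_-)$. For a suitable $\Lambda$, one gets $\L f\leq-\sigma^{\alpha-1}\Phi'(\psi_-)/H$ outside $F_1$. On $F_1$, $\L f\leq C$. The identity $\E\L f=0$ yields
\[
C\,\P(F_1)\geq cH^{\alpha-2}\left(1/2-\P(F_1)\right),
\]
and one concludes with~\eqref{local}.
\end{proof}

\begin{proposition}\label{Pup}
At equilibrium, for $N$ large enough,
\[
\E(z_xz_y)\leq C\,\E\Bigg(\bigg(\frac{\sqrt N+\sigma}{N}+\sum_wz_w\bigg)(1+\sigma)^{\alpha-1}\Bigg),
\]
where $w$ ranges over the nodes outside $\{x,y\}$ adjacent to $x$ or $y$.
\end{proposition}

\begin{proof}
Take $f=(\psi_+-H_0)^+$ with $H_0=\max_{F_1}\psi_+$. Then $Qf\geq0$ everywhere, and $Qf>0$ at any point where $f$ vanishes and has a positive neighbor. The increments of $f$ are $O((1+\sigma)^{\alpha-1})$. Use $\E\L f=0$, Relation~\eqref{gen2} and the reverse inequality of~\eqref{local}.
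\end{proof}

\section{Characteristics of the saturation times}\label{SecSat}

In this section and the next one, $\G$ is one of the graphs of Theorem~\ref{T1}.

\subsection{Green functions}
Let $G=\sum_nP^n$ and $g=G(o,o)$. For a finite set $S$, let $P_S$ be the restriction of $P$ to $S$, and $G_S=(I-P_S)^{-1}$. This matrix is symmetric and positive definite, and $I\leq G_S\leq G\leq g$ entrywise. Besides transitivity, only the following properties of $\G$ are used.

\begin{lemma}\label{Lgraph}
\begin{enumerate}[(i)]
\item $P^n(x,y)\leq Cn^{-5/2}$ for $n\geq1$.
\item $G_S\mathbf 1\leq CR^2$ if $S\subset B_R$ and $R\geq1$.
\item The infimum $e_*$ of $e(S)=\tr G_S/\|G_S\|$, over the finite connected sets with at least three nodes, satisfies $e_*>2-\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two statements are the classical bounds on transition probabilities and on exit times for the simple random walk.

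Let $p_*=1-1/g$ be the return probability, and $s=|S|$. The walk hits a given node other than its starting point with probability at most $p_*$. Hence $G_S(x,y)\leq p_*G_S(y,y)$ for $x\neq y$. Each row sum of $G_S$ is then at most $(1-p_*)g+p_*\tr G_S=1+p_*\tr G_S$. As $\tr G_S\geq s$,
\begin{equation}\label{eS}
e(S)\geq\frac1{p_*+1/s}.
\end{equation}
On $\Z^5$, $p_*=0.135\ldots<1/7$, see~\cite{Montroll}. Moreover $g$ decreases with $D$. Indeed $g=\int_0^\infty(\E e^{-t(1-\cos U)/D})^D\diff t$ with $U$ uniform on $[0,\pi]$, and the integrand decreases by Jensen's inequality. Therefore $e_*>2$ for $D\geq5$.

On the tree, $p_*=1/(d-1)$. For $d=3,4,5,6$, the number $2-\alpha$ is less than $1.591$, $1.689$, $1.749$, $1.790$ respectively. Bound~\eqref{eS} thus suffices, except when $d=3$ and $s\leq7$, or $d\in\{4,5\}$ and $s=3$. In these cases, note that $S$ is bipartite with $s-1$ edges. The largest eigenvalue $\varrho$ of $P_S$ is therefore at most $\sqrt{s-1}/d$. The other eigenvalues add up to $-\varrho$, and convexity gives
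\[
e(S)\geq1+(1-\varrho)\frac{(s-1)^2}{s-1+\varrho}\geq1+\left(1-\frac{\sqrt{s-1}}d\right)\frac{(s-1)^2}s .
\]
This exceeds $1.70$ in the remaining cases with $d=3$, and $1.86$ in the other two.
\end{proof}

For a probability $\mu$ on $V$, one has $\|G\mu\|^2=\sum_j(j+1)\,\mu\cdot P^j\mu$. Lemma~\ref{Lgraph}(i) and the bound $\mu\cdot P^j\mu\leq\|\mu\|^2$ give
\begin{equation}\label{norms}
\|G\mu\|\leq C\nu^{-1/4}\ \text{ if }\mu=P^\nu(x,\cdot),\qquad
\|G\mu\|\leq C|T|^{-1/10}\ \text{ if $\mu$ is uniform on }T .
\end{equation}

\subsection{A concentration inequality}
\begin{proposition}\label{Pconc}
Let $\theta\geq0$ have finite support, with $\|G\theta\|_\infty\leq1$. At equilibrium, for all $u>0$,
\begin{equation}\label{conc1}
\log\E\, e^{\theta\cdot Z[0,u]}\leq uq\sum_x\theta_x+4u\|G\theta\|^2 .
\end{equation}
For an $S$-system started from $0$, with $S\subset B_R$ containing the support of $\theta$, and for $1\leq u\leq t\leq N$,
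\begin{equation}\label{conc2}
\log\E\, e^{\theta\cdot Z[t,t+u]}\leq\frac{CuR^2}{\sqrt t}\sum_x\theta_x+4u\|G\theta\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Consider the $S$-system started from $0$. By~\eqref{drift}, for any $t>0$,
\begin{equation}\label{decomp}
(I-P_S)Z[0,t]+Y=-M(t),\qquad Y_x=\int_0^t\left(\frac{b-m_x}\lambda+z_x(P_Sz)_x\right)\diff s-m_x(t).
\end{equation}
Put $\varphi=G_S\theta$, so that $0\leq\varphi\leq G\theta$. Then $\theta\cdot Z[0,t]+\varphi\cdot Y=-\varphi\cdot M(t)$. The two terms on the left are nonincreasing functionals of the path, and their means are opposite. By~\eqref{expmart}, (M3) and Jensen's inequality,
\[
e^{4t\|G\theta\|^2}\geq\E\,e^{\theta\cdot Z[0,t]}\;\E\,e^{\varphi\cdot Y}\geq e^{-\theta\cdot\E Z[0,t]}\;\E\,e^{\theta\cdot Z[0,t]}.
\]
Now let $n\geq1$ and $t\geq nu$. By (M3) and then (M1),
\[
\E\,e^{\theta\cdot Z[0,nu]}\geq\prod_{j=1}^n\E\,e^{\theta\cdot Z[(j-1)u,ju]}\geq\left(\E\,e^{\theta\cdot Z[t,t+u]}\right)^n .
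\]
Together, these relations give
\[
\log\E\,e^{\theta\cdot Z[t,t+u]}\leq\frac1n\,\theta\cdot\E Z[0,nu]+4u\|G\theta\|^2 .
\]
Letting $t\to\infty$, then $n\to\infty$, and then $S\uparrow V$ proves~\eqref{conc1}.

For $1\leq t\leq N$, Lemma~\ref{Lelem}(ii) and (M1) give $-\E Y_x\leq C\sqrt t$. By~\eqref{decomp} and Lemma~\ref{Lgraph}(ii), $\E Z_x[0,t]\leq CR^2\sqrt t$. The choice $n=\lfloor t/u\rfloor$ proves~\eqref{conc2}.
\end{proof}

Apply~\eqref{conc1} with $\theta$ supported by $x$. The value $\theta_x=1/(gh)$ gives
\begin{equation}\label{tailZ}
\E\exp\left(cZ_x[0,h^2]/h\right)\leq C,\qquad 1\leq h\leq1/q .
\end{equation}
The expansion to second order as $\theta_x\downarrow0$ gives $\operatorname{Var}Z_x[0,u]\leq Cu$ for all $u$.

\begin{proposition}\label{Pmean}
At equilibrium, $\mb\leq C/q$.
\end{proposition}

\begin{proof}
Let $h\geq256/q$, $a=\sqrt{qh}$ and $u=h^2/a\geq1$. By Chebyshev's inequality, $m_x$ avoids $0$ during $[0,u]$ with probability at most $C/(q^2u)=C(qh)^{-3/2}$.

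Suppose that $m_x$ visits $0$ during $[0,u]$ and that $m_x(u)>h$. After its last visit to $[0,h/2]$, its drift is at most $(b-h/2)^+/\lambda$. This vanishes if $h\geq2\sqrt N$. Otherwise, its integral over $[0,u]$ is at most $4h/a\leq h/4$. The oscillation of $M_x$ is therefore at least $h/4=\sqrt{au}/4$, which has probability at most $Ce^{-c\sqrt a}$. Hence $\P(m_x>h)\leq C(qh)^{-3/2}$, and it remains to integrate in $h$.
\end{proof}

\subsection{Large sets are rarely close to saturation}
\begin{lemma}\label{Lfew}
There is a constant $c_0>0$ such that, for $h\geq1$ and any probability $\mu$ with finite support,
\[
\P\Big(\mu\{x:m_x(t)\leq h\}\geq1/2\Big)\leq C\exp\left(-c/\|G\mu\|\right)
\]
in each of the following cases:
\begin{enumerate}[(i)]
\item for the network at equilibrium, if $hq\leq c_0$;
\item for an $S$-system started from $0$, with $S\subset B_R$ containing the support of $\mu$, if $t\leq N$ and $hR^2\leq c_0\sqrt t$.
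\end{enumerate}
\end{lemma}

\begin{proof}
Given $\F_t$ and for $u\geq1$, the variable $\zeta=M_x(t)-M_x(t+u)$ is centered, with variance at least $u/2$ and fourth moment at most $Cu^2$. By the H\"older and Paley--Zygmund inequalities, $\P(\zeta\geq c_1\sqrt u\mid\F_t)\geq c_1$ for some constant $c_1\in(0,1)$. Take $u=(4h/c_1)^2$. For small $c_0$, one has $ub^+/\lambda\leq h$ in both cases, and $u\leq t$ in case~(ii).

Since $\delta_x\leq b^+/\lambda+2z_x$ and $m_x(t+u)\geq0$,
\[
2Z_x[t,t+u]\geq\zeta-m_x(t)-h .
\]
If $m_x(t)\leq h$, then $Z_x[t,t+u]\geq h$ with conditional probability at least $c_1$. On the event of the lemma, the variable $\mu\{x:Z_x[t,t+u]\geq h\}\in[0,1]$ thus has conditional mean at least $c_1/2$. It is at least $c_1/4$ with conditional probability at least $c_1/4$. The probability to be estimated is therefore at most
\[
\frac4{c_1}\,\P\Big(\mu\cdot Z[t,t+u]\geq c_1h/4\Big).
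\]
Apply Markov's inequality and Proposition~\ref{Pconc} with $\theta=\mu/(h\|G\mu\|)$, for which $\|G\theta\|_\infty\leq1/h$. The term $4u\|G\theta\|^2$ is a constant. For small $c_0$, the first term of~\eqref{conc1} or~\eqref{conc2} is at most $c_1/(8\|G\mu\|)$. The lemma follows.
\end{proof}

\section{Three neighboring data centers}\label{SecThree}

\subsection{An isolated cluster}
The ratio $e(S)$ plays the role of a dimension for the $S$-system.

\begin{lemma}\label{Bessel}
Let $2-\alpha<\xi<\min(2,e_*)$, and let $S$ be connected with $s\geq3$ nodes. For the $S$-system started from $0$, $1\leq t\leq N$ and $h\geq1$,
\[
\P\Big(\max_{x\in S}m_x(t)\leq h\Big)\leq Cs^8\left(h/\sqrt t\right)^{\xi},
\]
where $C$ depends on $\xi$ but not on $S$.
\end{lemma}

\begin{proof}
Put $a=1-\xi/2\in(0,1/2)$ and $\eta=e_*-\xi$. Let $\kappa$ be a large constant times $s$, and define
\[
\widehat m=m+\kappa\mathbf 1,\qquad w=G_S\widehat m,\qquad W=\widehat m\cdot w .
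\]
One has $W\geq\|\widehat m\|^2\geq\kappa^2$, $0\leq w_x\leq\sqrt{gW}$ and $\|w\|^2\leq\|G_S\|W$. A jump $\pm1$ of $m_x$ changes $W$ by $\pm2w_x+G_S(x,x)$. Taylor's formula gives
\[
\frac{\L W^a}{aW^{a-1}}=2w\cdot\delta+\sum_{x\in S}\omega_x\left(G_S(x,x)-\xi\frac{w_x^2}W\right)+O(s/\kappa).
\]

Put $\Sigma=\sum_x|b-m_x|/\lambda$. Since $w\cdot(I-P_S)z=\widehat m\cdot z=\kappa\sum_xz_x$, Relation~\eqref{drift} shows that
\[
2w\cdot\delta\geq2\kappa\sum_xz_x-C\sqrt W\,\Sigma .
\]
Next, $\sum_x|\omega_x-2|\leq\Sigma+2\sum_xz_x$, and the factors multiplying the $\omega_x$ are bounded. The sum over $S$ is therefore at least
\[
2\big(\tr G_S-\xi\|G_S\|\big)-C\Sigma-C\sum_xz_x ,
\]
and $\tr G_S-\xi\|G_S\|\geq\eta$ because $\|G_S\|\geq1$. Finally,
\[
C\sqrt W\,\Sigma\leq Cs\left(\sqrt{W/N}+W/N\right)\leq\eta/2+Cs^2W/N .
\]
When $\kappa/s$ is large enough, the terms in $z$ have a nonnegative sum and the remainder $O(s/\kappa)$ is at most $\eta/2$ in absolute value. We obtain
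\[
\L W^a\geq aW^{a-1}\left(\eta-Cs^2W/N\right).
\]

By Lemma~\ref{Lelem}(ii), $\E W\leq Cs^4t$ on $[0,t]$, so that $\E W^a\leq Cs^2t^a$. Dynkin's formula and $t\leq N$ give $\int_0^t\E W(u)^{a-1}\diff u\leq Cs^4t^a$. If $\max m_x\leq h$, then $W\leq Cs^4h^2$ and $W^{a-1}\geq cs^{-4}h^{-\xi}$. By (M1), the probability of this event is nonincreasing in time. The lemma follows.
\end{proof}

\subsection{Three data centers in the infinite network}
The next proposition is the main step of the proof of Theorem~\ref{T1}.

\begin{proposition}\label{Pthree}
Let $2-\alpha<\xi<\min(2,e_*)$, and let $T_0$ be a connected set of three nodes. At equilibrium, for $1\leq r\leq1/q$, the event
\[
\mathcal A_r=\Big\{\max_{x\in T_0}m_x(t)\leq r\text{ for some }t\in[-r^2,0]\Big\}
\]
has probability at most $C(rq)^\xi$.
\end{proposition}

\begin{proof}
We follow the cluster of nearly saturated nodes around $T_0$ as time increases to $0$. We show that it soon becomes small and isolated, and that it can then change only a few times.

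One can assume that $o\in T_0$ and that $L=1/(rq)$ is large. All asymptotics below are as $L\to\infty$, uniformly in $N$, $b$ and $r$. Fix $\xi<\xi_1<\xi_2<\min(2,e_*)$ and $\varepsilon>0$ with $(1-\varepsilon)\xi_1>\xi$. Put $\ell=\log L$ and
\begin{gather*}
\rho=e^{(\log\ell)^2},\qquad K=\lceil(\log\ell)^{30}\rceil,\qquad \nu=\lceil\ell^8\rceil,\qquad J=\lceil\ell^2\rceil,\\
R=K+J\nu,\qquad A=\ell^{12},\qquad n=\lfloor\ell/\log\rho\rfloor .
\end{gather*}
Any fixed power of $\ell$ is $\rho^{o(1)}$, while $d^K$, $n^K$ and $\rho^K$ are $L^{o(1)}$. For $1\leq k\leq n$, define
\[
h_k=\rho^{-k}/q,\qquad t_k=-h_k^2,\qquad U_k=\{x:m_x(t_k)\leq Ah_k\}.
\]
Note that $r\leq h_k\leq C\sqrt N/\rho$ and $h_1\leq Lh_k$. For $k<n$, one has $1\leq h_k^2/4\leq t_{k+1}-t_k\leq N$.

\medskip
\noindent\emph{Step 1. Nodes outside $U_k$ do not saturate.}
Let $\Omega_1$ be the event that, for all $k\leq n$ and all $x\in B_R\setminus U_k$, one has $m_x>Ah_k/2$ throughout $[t_k,0]$.

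While $m_x$ descends from above $Ah_k$ to $Ah_k/2$ or below, staying between these levels, its drift is at least $-(\sqrt N+Ah_k)/\lambda-(Pz)_x$. Moreover $h_k^2(\sqrt N+Ah_k)/\lambda\leq Ah_k/4$. Such a descent therefore requires that either the oscillation of $M_x$ on $[t_k,0]$ or $(PZ[t_k,0])_x$ be at least $Ah_k/8$. By Lemma~\ref{Lelem}(i) and~\eqref{tailZ}, this has probability at most $Ce^{-cA}$. Since $|B_R|\leq d^{R+1}$ and $R=O(\ell^{10})$, we get $\P(\Omega_1^c)\leq L^{-2}$.

On $\Omega_1$, the sets $U_k\cap B_R$ decrease with $k$, and no node of $B_R\setminus U_k$ is saturated during $[t_k,0]$. On $\Omega_1\cap\mathcal A_r$, all the sets $U_k$ contain $T_0$.

\medskip
\noindent\emph{Step 2. Distant nodes have a negligible influence.}
Call $x$ \emph{bad} if $P^\nu(x,U_1)\geq1/2$. Lemma~\ref{Lfew}(i) applies with $h=Ah_1$. With~\eqref{norms}, it shows that $x$ is bad with probability at most $Ce^{-c\ell^2}$. Let $s_x$ be the probability, given $U_1$, that the simple random walk started from $x$ is in $U_1$ at each of the steps $\nu,2\nu,\ldots,J\nu$. Then
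\[
s_x\leq2^{-J}+\sum_{j=0}^{J-1}P^{j\nu}(x,\{\text{bad nodes}\}),\qquad\text{so that}\qquad\E s_x\leq e^{-c\ell^2}.
\]

Let $S=U_1\cap B_R$, which is $\F_{t_1}$-measurable. For $k<n$, let $m^k$ be the $S$-system started from $0$ at time $t_k$. Let $\widetilde m^k$ be defined in the same way, except that it also receives the requests that the saturated nodes of $V\setminus B_R$ forward to $S$ in the network. By monotonicity, $\Delta^k=m^k-\widetilde m^k\geq0$. On $\Omega_1$, one also has $\widetilde m^k\leq m$ on $S$.

Let $z^k\leq\widetilde z^k$ be the saturation indicators of these two processes. By~\eqref{drift}, the drift of $\Delta^k_y$ is at most
\[
-\big((I-P_S)(\widetilde z^k-z^k)\big)_y+\sum_{w\notin B_R}P(y,w)z_w .
\]
Fix $x\in S\cap B_K$, multiply by $G_S(x,y)$ and sum over $y\in S$. The first term contributes $z^k_x-\widetilde z^k_x\leq0$. In the second one, $\sum_{w\notin B_R}\sum_yG_S(x,y)P(y,w)$ is the probability that the walk started from $x$ leaves $S$ by stepping out of $B_R$. This takes more than $J\nu$ steps, so the probability is at most $s_x$. Since $G_S(x,x)\geq1$,
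\[
\E\left(\Delta^k_x(t_{k+1})\ind{x\in S}\right)\leq\E\Big(s_x\max_{w\in B_{R+1}}Z_w[t_1,0]\Big)\leq CRh_1e^{-c\ell^2}.
\]
The last bound comes from the Cauchy--Schwarz inequality, since by~\eqref{tailZ} the maximum has $L^2$ norm at most $Ch_1\log|B_{R+1}|$.

Let $\Omega_2$ be the event that $\Delta^k_x(t_{k+1})\leq h_{k+1}$ for all $k<n$ and $x\in S\cap B_K$. Markov's inequality and $h_1\leq Lh_{k+1}$ give $\P(\Omega_2^c)\leq L^{-2}$.

\medskip
\noindent\emph{Step 3. The cluster becomes small.}
Let $\mathcal C_k$ be the connected component of $o$ in $U_k\cap B_R$, possibly empty, and let $n_1=\lceil\varepsilon n\rceil$. Suppose that $\Omega_1\cap\Omega_2$ holds and that $|\mathcal C_{n_1}|\geq K$. There is then a connected set $T\ni o$ of $K$ nodes which is contained in $S\cap B_K$ and in $U_k$ for all $k\leq n_1$. Consequently,
\begin{equation}\label{blocks}
\max_{x\in T}m^k_x(t_{k+1})\leq2Ah_{k+1},\qquad1\leq k<n_1 .
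\end{equation}
Given $\F_{t_1}$, and for a fixed $T\subset S$, the events~\eqref{blocks} are independent, because they depend on the Poisson processes in disjoint intervals. Lemma~\ref{Lfew}(ii) applies to each of them, with $\mu$ uniform on $T$, since $AR^2/\rho\to0$. By~\eqref{norms}, each has probability at most $C\exp(-cK^{1/10})\leq\rho^{-3/\varepsilon}$. There are at most $d^{2K}$ choices for $T$. Hence
\[
\P\big(\Omega_1\cap\Omega_2\cap\{|\mathcal C_{n_1}|\geq K\}\big)\leq d^{2K}\rho^{-3(n_1-1)/\varepsilon}=L^{-3+o(1)}.
\]

\medskip
\noindent\emph{Step 4. A small cluster rarely changes.}
Let $\mathcal E_k$ be the event that $3\leq|\mathcal C_k|<K$ and that the $\mathcal C_k$-system started from $0$ at time $t_k$ has all its coordinates at most $Ah_{k+1}$ at time $t_{k+1}$. It belongs to $\F_{t_{k+1}}$. By Lemma~\ref{Bessel},
\[
\P(\mathcal E_k\mid\F_{t_k})\leq CK^8(2A/\rho)^{\xi_2}\leq\rho^{-\xi_1}.
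\]

Suppose that $\mathcal A_r\cap\Omega_1$ holds and that $|\mathcal C_{n_1}|<K$. For $n_1\leq k\leq n$, the sets $\mathcal C_k$ decrease and contain $T_0$. Thus $\mathcal C_{k+1}=\mathcal C_k$ for all but at most $K$ of the indices $n_1\leq k<n$. For such an index, $m(t_{k+1})\leq Ah_{k+1}$ on $\mathcal C_k$. The outer neighbors of $\mathcal C_k$ lie in $B_R\setminus U_k$, so they are not saturated during $[t_k,0]$. By (M2), $\mathcal E_k$ occurs. A union bound over the exceptional indices gives
\[
\P\big(\mathcal A_r\cap\Omega_1\cap\{|\mathcal C_{n_1}|<K\}\big)\leq n^K\rho^{-\xi_1(n-n_1-K)}=L^{-(1-\varepsilon)\xi_1+o(1)}.
\]
Adding the bounds of the four steps, we get $\P(\mathcal A_r)\leq L^{-\xi}$ for large $L$.
\end{proof}

\section{Loss probabilities}\label{SecLoss}

\subsection{Trees and lattices}
\begin{proof}[Proof of Theorem~\ref{T1}]
Proposition~\ref{Plow} gives $\beta\geq c(1+\mb)^{-(2-\alpha)}$. We now show that $\beta\leq Cq^{2-\alpha}$. Since $q\geq c/\sqrt N$, one can assume that $N$ is large, and estimate the terms of Proposition~\ref{Pup}.

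Lemma~\ref{Lelem}(iii), summed over dyadic values of $r$, gives $\E(1+\sigma)^{\alpha-1}\leq Cq^{1-\alpha}$. Proposition~\ref{Pmean} gives $\E\sigma^\alpha\leq Cq^{-\alpha}$. As $N^{-1/2}\leq Cq$, the terms which do not involve $w$ are at most $Cq^{2-\alpha}$.

For the other terms, $T_0=\{w,x,y\}$ is connected. Fix $2-\alpha<\xi'<\xi<\min(2,e_*)$. For $1\leq r\leq1/q$, stationarity, H\"older's inequality, \eqref{tailZ} and Proposition~\ref{Pthree} give
\[
\P(m_w=0,\ \sigma\leq r)\leq r^{-2}\,\E\left(Z_w[-r^2,0]\mathbf 1_{\mathcal A_r}\right)\leq Cr^{-1}(rq)^{\xi'}.
\]
Splitting according to the size of $\sigma$, and using $\xi'>2-\alpha$,
\[
\E\left(z_w(1+\sigma)^{\alpha-1}\right)\leq Cq^{2-\alpha}+C\sum_{r=2^j\leq1/q}r^{\alpha-2}(rq)^{\xi'}\leq Cq^{2-\alpha}.
\]
Hence $\beta\leq Cq^{2-\alpha}$. With Proposition~\ref{Pmean}, this proves that $\beta\asymp(1+\mb)^{-(2-\alpha)}$.

It remains to use~\eqref{cons}. Put $X=1+\mb$ and $N_*=N^{1/(3-\alpha)}$, so that $N_*^{-(2-\alpha)}=N_*/N$. If $b\geq0$, then $X\asymp1+b+NX^{-(2-\alpha)}$, which gives $X\asymp b+N_*$. If $b<0$, then $1+N\beta\asymp|b|+\beta^{-1/(2-\alpha)}$, which gives $N\beta\asymp|b|+N_*$.
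\end{proof}

\subsection{Finite networks}
\begin{proof}[Proof of Theorem~\ref{T2}]
Average Proposition~\ref{Plow} over the edges. By Jensen's inequality and~\eqref{cons}, $\beta\geq c(1+2N\beta)^{-(2-\alpha)}$, and hence $\beta\geq cN^{-\gamma_d}$. The second statement follows from Proposition~\ref{Pequ} and Theorem~\ref{T1}.
\end{proof}

\subsection{Rings}
\begin{proof}[Proof of Theorem~\ref{T3}]
Here $b=0$ and $\mb=N\beta$. Proposition~\ref{Plow} implies that $\mb\geq c$.

We first bound $q$ from below. Let $\chi$ be a smooth function with compact support and values in $[0,1]$, equal to $1$ on $[-1,1]$. For an integer $n\geq1$, put $\varphi_x=\chi(x/n)$, $a=1+\E(\varphi\cdot m)\asymp n\mb$ and $f=\exp(-\varphi\cdot m/a)$. Since $e^{-s}\geq1-s+s^2/3$ for $|s|\leq1$,
\[
\L f\geq f\left(-\frac{\varphi\cdot\delta}a+\frac{cn}{a^2}\right).
\]
One has $f\leq1$, $\E f\geq1/e$ and $\sum_x|((I-P)\varphi)_x|\leq C/n$. The identity $\E\L f=0$ and~\eqref{drift} then give
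\[
1/\mb\leq C(q/n+n\beta).
\]
If $\mb\beta$ exceeds a small constant, then $\beta\geq cN^{-1/2}$, which is more than is required. Otherwise, take for $n$ a small constant times $1/(\mb\beta)$. This gives $q\geq c/(\mb^2\beta)$.

Now fix an edge $\{x,y\}$ and a neighbor $w\neq y$ of $x$. By~\eqref{gen2} and Lemma~\ref{Lpsi}, $\L\psi_-\leq-cz_w(1-z_x)\sigma^{\alpha-1}$ outside $F_1$, while $\L\psi_-\leq C$ on $F_1$. Using $\E\L\psi_-=0$, Relation~\eqref{local}, and the bound $\E(z_vz_{v'})\leq d\beta$ for $v\sim v'$, we get
\[
C\beta\geq\E\left(z_w(1+\sigma)^{\alpha-1}\right)\geq q\,(1+2\mb)^{\alpha-1}.
\]
The last step uses the correlation inequality of Proposition~\ref{Pequ} and Jensen's inequality. Therefore $\beta^2\geq c\,\mb^{\alpha-3}=c(N\beta)^{\alpha-3}$, which is the stated bound. The comparison with $\gamma_d$ is equivalent to $\alpha<1$.
\end{proof}

\section{Numerical values: The role of the topology}\label{SecNum}

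The table gives the exponents at $\lambda=N$. A larger exponent means fewer losses. The line for rings is an upper bound on the exponent, by Theorem~\ref{T3}.

\begin{center}
\begin{tabular}{l|ccccc}
$d$ & 2 & 3 & 4 & 6 & 10\\\hline
$\alpha$ & 0.590 & 0.410 & 0.312 & 0.210 & 0.127\\
Trees, and $\Z^5$ for $d=10$ & -- & 0.614 & 0.628 & 0.642 & 0.652\\
Rings, at most & 0.547 & -- & 0.574 & 0.583 & 0.590
\end{tabular}
\end{center}

These values should be compared with $1/2$ for isolated data centers, and with $2/3$ for the Erlang fixed point. In that approximation, a node is an Erlang system with load $N(1+q)$, and $\beta=q^2$. Its mean number of idle servers is equal to $Nq^2$ and is of order $1/q$, so that $\beta\asymp N^{-2/3}$. The exponent $\gamma_d$ tends to $2/3$ as $d\to\infty$. Three neighbors already give more than two thirds of the increase from $1/2$ to $2/3$.

The number $\gamma_d$ is transcendental. Indeed, $e^{i\pi\alpha/2}=(d+i)/(d-i)$ belongs to $\mathbb Q(i)$ and is not a root of unity, so $\alpha$ is irrational. By the Gelfond--Schneider theorem, $\alpha$ is then not algebraic.

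\section{Conclusion}\label{SecConc}

On regular trees of degree at least three and on lattices of dimension at least five, one local offloading attempt replaces the square-root law by the law $N^{-\gamma_d}$. All the data centers are critically loaded, yet the exponent is determined by the corner of the random walk describing two of them. Large random regular graphs attain this order, and no network of the same degree improves on it.

Some questions remain open. The constants in Theorem~\ref{T1} are not identified, and Theorem~\ref{T2} does not say how large the network must be in terms of $N$. For rings and for $\Z^2$, $\Z^3$ and $\Z^4$, only lower bounds on the loss probability have been proved. The Green function of these graphs is not square summable, so that Proposition~\ref{Pconc} is not available. For rings, Theorem~\ref{T3} shows that the conclusion of Theorem~\ref{T1} itself fails.

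\end{document}
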